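# Uniform Gaussian approximation, with optimal exponent, of the internal regression estimator for α-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Yang and Hu (J. Inequal. Appl. 2016:142) stated the uniform rate $O_P(\sqrt{\ln n/(nh^d)})+O(h^2)$ for the internal regression estimator $\widehat m_n$. We replace the random part of this bound by a Gaussian process and find the exponent of the remainder. Let the data be second-order stationary with compactly supported design density $f$. Assume $E|Y_1/f(X_1)|^s<\infty$ and $\alpha(n)=O(n^{-\beta})$, where $s>2$ and $\beta>s/(s-2)$, and put $q=s(\beta+1)/(s+\beta)$. For Lipschitz kernels satisfying a Fourier integrability condition and every $\eta>0$, we couple $\widehat m_n-E\widehat m_n$ with a Gaussian process with error $O_P(n^{1/q+\eta})/(nh^d)$, uniformly in the location and in $h\in[1/n,1]$. The exponent does not depend on $d$. For compactly supported kernels and $h=n^{-\theta/d}$ with $0<\theta\le 1-2/q$, it cannot be lowered over this class of processes. Under the standing assumptions of Li, Yang and Hu, their rate follows when $\theta<1-2/q$, provided that the Fourier condition holds or $\beta\ge d$. For larger $\theta$ their theorem can fail.

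**MSC:** 62G08; 62G20; 60F17

**Keywords:** internal estimator; α-mixing; Gaussian coupling; uniform convergence rate

## 1 Introduction

Consider the regression model
$$Y_i=m(X_i)+U_i,\qquad E(U_i|X_i)=0,\qquad 1\le i\le n, \tag{1.1}$$
where $(X_i,Y_i)\in R^d\times R$ and $X_i$ has a known density $f$ with support $S_f$. For a kernel $K$ and a bandwidth $h$, the internal estimator of $m$ is
$$\widehat m_n(x)=\widehat m_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^n\frac{Y_i}{f(X_i)}K\Big(\frac{x-X_i}{h}\Big). \tag{1.2}$$
It is due to Mack and Müller [3], and Jones *et al.* [4] compared it with the Nadaraya-Watson and local linear estimators. For uniform rates of kernel averages of dependent data, see Hansen [5] and Kristensen [6].

**Definition 1.1** Let $\alpha(\mathcal G,\mathcal H)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal G,B\in\mathcal H\}$. The mixing coefficients of a sequence $\{\xi_i\}$ are $\alpha(j)=\sup_k\alpha(\sigma(\xi_i,i\le k),\sigma(\xi_i,i\ge k+j))$. The sequence is second-order stationary if, for each $j\ge0$, the law of $(\xi_i,\xi_{i+j})$ does not depend on $i$.

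Shen and Xie [2] proved strong consistency of (1.2) for bounded, geometrically mixing data, and Li, Li and Chen [7] studied its asymptotic normality. The main theorem of Li, Yang and Hu [1, Theorem 2.3] treats $\alpha(j)\le Aj^{-\beta}$, responses with $s>2$ moments, and $h=n^{-\theta/d}$ with $0<\theta<1$. It asserts that, on compact subsets $S_f'$ of the interior of $S_f$,
$$\sup_{x\in S_f'}|\widehat m_n(x)-m(x)|=O_P(a_n)+O(h^2),\qquad a_n=\sqrt{\frac{\ln n}{nh^d}}, \tag{1.3}$$
provided that
$$\beta>\max\Big\{\frac{s\theta d+3\theta s+sd+s-2\theta d-4\theta}{(1-\theta)(s-2)},\frac{2s-2}{s-2}\Big\}. \tag{1.4}$$

A bound such as (1.3) gives only the order of the error. We prove the expansion
$$\widehat m_n=E\widehat m_n+G_n+O_P\Big(\frac{n^{1/q+\eta}}{nh^d}\Big),\qquad q=\frac{s(\beta+1)}{s+\beta}, \tag{1.5}$$
in the supremum norm, where $G_n$ is Gaussian and $\eta>0$ is arbitrary. It requires $\beta>s/(s-2)$, fewer conditions on the data than [1], and one extra condition on the Fourier transform of $K$. For compactly supported kernels and $\theta\le1-2/q$, we show that the exponent $1/q$ is best possible in the worst case. Along the way we obtain a corrected form of (1.3)-(1.4).

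Section 2 states the results. Section 3 compares them with earlier work and names the sources of the method. Section 4 contains the proofs.

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order of symmetric matrices. A scalar added to a matrix means that multiple of the identity. Constants $c,C$ do not depend on $n$. Gaussian variables are constructed on an extension of the probability space and may depend on $\eta$. Throughout, $q$ is as in (1.5) and $\theta_*=1-2/q$.

## 2 Results and discussion

### 2.1 Some assumptions

**Assumption 2.1** The sequence $\{(X_i,Y_i)\}$ is second-order stationary, $S_f$ is compact, and for some $s>2$ and $\beta>s/(s-2)$,
$$\alpha(j)\le Aj^{-\beta},\qquad E|Y_1/f(X_1)|^s<\infty. \tag{2.1}$$

**Assumption 2.2** We have $\beta\ge(2s-2)/(s-2)$ and $\inf_{S_f}f>0$. There are constants $B_0,B_1,j^*$ such that, for $x,x'\in S_f$ and $j\ge j^*$,
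$$E(|Y_1|^s\mid X_1=x)f(x)\le B_0, \tag{2.2}$$
$$E(|Y_1Y_{j+1}|\mid X_1=x,X_{j+1}=x')f_j(x,x')\le B_1, \tag{2.3}$$
where $f_j$ is the density of $(X_1,X_{j+1})$.

**Assumption 2.3** The kernel $K$ is a bounded, symmetric, Lipschitz probability density with finite second moments.

**Assumption 2.4** In the interior of $S_f$, the function $m$ is twice differentiable with bounded second derivatives.

**Assumption 2.5** The Fourier transform of $K$ satisfies $\int_{R^d}\sup_{1\le t\le2}|\widehat K(t\omega)|\,d\omega<\infty$.

**Remark 2.1** Assumptions 2.1-2.4 together are the standing assumptions of [1]. Assumption 2.5 holds if $|\widehat K(\omega)|\le C\prod_j(1+|\omega_j|)^{-2}$. It therefore covers the Gaussian kernel and products of Epanechnikov, triangular or biweight kernels in every dimension. The inequality $\beta>s/(s-2)$ is equivalent to $q>2$.

### 2.2 Main results

We begin with a coupling for sums in a Hilbert space. It makes no assumption on the eigenvalues of the covariance.

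**Theorem 2.1** *Fix $s>2$, $\beta>s/(s-2)$ and $A,c,\eta>0$. For each $n$, let $\xi_1,\dots,\xi_n$ be a second-order stationary sequence in a separable Hilbert space, with $E|\xi_1|^s\le1$ and $\alpha(j)\le Aj^{-\beta}$. Let $\mathcal U$ be a nonrandom set of at most $n^c$ vectors of norm at most one. The space, the sequence and $\mathcal U$ may depend on $n$. Put $S=\sum_{i=1}^n(\xi_i-E\xi_i)$. Then there is a centered Gaussian vector $(G(u))_{u\in\mathcal U}$, with the same covariance as $(\langle u,S\rangle)_{u\in\mathcal U}$, such that*
$$\max_{u\in\mathcal U}|\langle u,S\rangle-G(u)|=O_P(n^{1/q+\eta}).$$

Our main result applies this to the estimator.

**Theorem 2.2** *Let Assumptions 2.1, 2.3 and 2.5 hold, and let $\eta>0$. There are continuous centered Gaussian processes $G_n(x,h)$, with the same covariance as $\widehat m_{n,h}(x)$, such that*
$$\sup_{1/n\le h\le1}\ \sup_{x\in S_f}\ nh^d\,\big|\widehat m_{n,h}(x)-E\widehat m_{n,h}(x)-G_n(x,h)\big|=O_P(n^{1/q+\eta}). \tag{2.4}$$

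Next we return to the setting of [1], including kernels that violate Assumption 2.5.

**Theorem 2.3** *Let Assumptions 2.1-2.4 hold, and let $h=n^{-\theta/d}$ with $0<\theta<\theta_*$. Suppose that Assumption 2.5 holds or that $\beta\ge d$. Then there are $\varepsilon>0$ and continuous centered Gaussian processes $G_n$, with the same covariance as $\widehat m_n$, such that*
$$\sqrt{nh^d}\,\sup_{x\in S_f}|\widehat m_n(x)-E\widehat m_n(x)-G_n(x)|=O_P(n^{-\varepsilon}). \tag{2.5}$$
*Moreover, (1.3) holds.*

**Corollary 2.1** *In Theorem 2.3, suppose also that $j^*=1$, that $\beta>(2s-2)/(s-2)$, and that $v^2(u)=E(Y_1^2|X_1=u)/f(u)$ is bounded away from zero on $S_f$. Let $\mathcal W$ be a white noise and $\mathbb B_n(x)=h^{-d/2}\int_{S_f}K((x-u)/h)v(u)\,\mathcal W(du)$. Then*
$$\sup_t\Big|P\Big(\sqrt{nh^d}\sup_{S_f'}|\widehat m_n-E\widehat m_n|\le t\Big)-P\Big(\sup_{S_f'}|\mathbb B_n|\le t\Big)\Big|\to0.$$
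*If $\theta>d/(d+4)$, then $E\widehat m_n$ may be replaced by $m$.*

The last theorem gives the matching lower bound.

**Theorem 2.4** *Let $s>2$, $\beta>s/(s-2)$, $0<\theta<1$ and $h=n^{-\theta/d}$. Let $K$ satisfy Assumption 2.3 and have compact support. Put*
$$r_\theta=\min\Big\{\frac1q,\ \frac{1-\theta}2+\frac1{2\beta+2}\Big\}.$$
*There is a strictly stationary sequence with $S_f=[0,1]^d$, $\inf_{S_f}f>0$ and $m\equiv0$, satisfying (2.1)-(2.3) with $j^*=1$, that has the following property. For every $\eta>0$ and all continuous centered Gaussian processes $G_n$, with any covariance (possibly zero) and coupled with the data in any way,*
$$nh^d\sup_{x\in[1/4,3/4]^d}|\widehat m_n(x)-G_n(x)|\quad\text{is not}\quad O_P(n^{r_\theta-\eta}).$$

### 2.3 Discussion

If $\theta\le\theta_*$, then $r_\theta=1/q$. So the exponent in (2.4) cannot be lowered, even for a single bandwidth sequence and even under (2.2)-(2.3). If $Y_1/f(X_1)$ has all moments and the mixing is geometric, the remainder is $O_P(n^\eta/(nh^d))$ for every $\eta>0$, in every dimension.

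The condition $\theta<\theta_*$ is equivalent to
$$s(1-\theta)>2\quad\text{and}\quad\beta>\frac{s(1+\theta)}{s(1-\theta)-2}.$$
Since (1.4) forces $\beta>d$, Theorem 2.3 contains every case of [1, Theorem 2.3] with $\theta<\theta_*$.

For example, let $d=2$, $s=6$ and $\theta=1/3$. Then (1.4) requires $\beta>9.5$, whereas Theorem 2.3 requires $\beta>4$. With $\beta=10$, the remainder in (1.5) is $O_P(n^{-14/33+\eta})$, while $a_n=n^{-11/33}\sqrt{\ln n}$.

If $\theta>\theta_*$, then $r_\theta>(1-\theta)/2$, and Theorem 2.4 with $G_n=0$ shows that the random error need not be $O_P(a_n)$. If also $\theta\ge d/(d+4)$, then $h^2=O(a_n)$ and (1.3) fails. This happens for $d=1$, $s=3$, $\theta=1/2$ and $\beta>18$, although (1.4) holds. So [1, Theorem 2.3] is not correct as stated. The gap is at equation (4.15) of [1], where a bound on the truncation remainder at each fixed $x$ is used for its supremum.

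## 3 Conclusion

For independent data, Rio [8] and Cattaneo and Yu [9] gave uniform Gaussian couplings of kernel estimators, with exponents that deteriorate as $d$ grows. For time series, Neumann [10] coupled density estimators with their independent-data counterparts, and Liu and Wu [11] obtained Gumbel limits.

The closest general result known to us is the Yurinskii coupling of Cattaneo, Masini and Underwood [12], which they apply to local polynomial regression under mixing; see [13] for higher-order versions. For independent signed coordinate vectors, as in a histogram, the bound in [12, Proposition 2.1] is at least of order $n^{1/3}$, or $n^{1/4}$ in its third-order form. With polynomially many coordinates, Theorem 2.1 gives $n^\eta$ there, and under arithmetic mixing it gives the optimal exponent $1/q$.

The number $q$ is known from Rio's Fuk-Nagaev inequality [14] and from scalar strong invariance principles [15, 16]. The latter control all partial sums, which we do not.

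Several ingredients of the proof are borrowed:

- Brownian embedding in high dimension follows Eldan, Mikulincer and Zhai [17].
- Smoothing by the variance that is still to come appears in Bolthausen [18] and Zhai [19].
- Stopping a martingale and completing it by a Gaussian vector appears in Belloni and Oliveira [20] and in [12].
- Counterexamples built from long runs are in the spirit of Doukhan, Massart and Rio [21].

What we add is Lemmas 4.4 and 4.5. They show that one bound on the conditional covariance of the sum yields a coupling at the scale of that bound, however degenerate the covariance is. Such a bound can be checked under α-mixing with no loss in the dimension.

We do not remove the factor $n^\eta$, and we do not decide (1.3) at $\theta=\theta_*$. Without Assumption 2.5 we make no claim that our remainder is optimal.

## 4 Some lemmas and the proofs of the main results

Put
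$$\ell_0=n^{1/(\beta+1)},\qquad\tau=\ell_0^{\beta/s},\qquad\delta=\ell_0\tau=n^{1/q},$$
so that $n\tau^{-s}=\ell_0$. Since $\eta$ is arbitrary, we may take it small and prove bounds with $n^{C\eta}$ in place of $n^\eta$.

We write $V\prec v$ if, for all $\eta,\nu>0$, we have $P(V>n^\eta v)\le n^{-\nu}$ for large $n$, uniformly in any nonrandom parameters. This relation is preserved under maxima of polynomially many variables.

For square matrices put $|B|_*^2=\operatorname{tr}(BB^T)+(\operatorname{tr}B)^2$. This is a Hilbert norm. It dominates $\|B\|$ and $|\operatorname{tr}B|$, and $|ab^T|_*\le\sqrt2|a||b|$.

**Lemma 4.1** (Dehling and Philipp [22], Lemma 2.2) *Let $\xi,\zeta$ take values in a separable Hilbert space and be $\mathcal G$- and $\mathcal H$-measurable. For $2<r\le\infty$ and an absolute constant $C$,*
$$|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le C\alpha(\mathcal G,\mathcal H)^{1-2/r}\|\xi\|_{L^r}\|\zeta\|_{L^r}.$$

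Taking for $\xi$ the direction of $E(\zeta|\mathcal G)-E\zeta$ gives
$$E|E(\zeta|\mathcal G)-E\zeta|\le C\alpha(\mathcal G,\mathcal H)\|\zeta\|_{L^\infty}. \tag{4.1}$$

**Lemma 4.2** (Tropp [23], Theorem 1.2) *If $D_i$ are symmetric $N\times N$ martingale differences with $\|D_i\|\le R$, then*
$$P\Big(\Big\|\sum D_i\Big\|\ge t,\ \Big\|\sum E_{i-1}D_i^2\Big\|\le v\Big)\le2N\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

**Lemma 4.3** (Chernozhukov, Chetverikov and Kato [24], Theorems 2 and 3) *Let $Z,Z'$ be centered Gaussian vectors in $R^N$, $N\ge2$, whose covariances differ entrywise by at most $\Delta$. Suppose $0<c_1\le EZ_j^2\le c_2$ for all $j$. With $C=C(c_1,c_2)$, for all $t$ and $\epsilon>0$,*
$$|P(\max Z_j\le t)-P(\max Z_j'\le t)|\le C\Delta^{1/3}(1\vee\ln(N/\Delta))^{2/3},$$
$$P(|\max Z_j-t|\le\epsilon)\le C\epsilon(1\vee\ln(N/\epsilon))^{1/2}.$$

The next two lemmas share the following hypothesis, in which $c\ge1$ is fixed.

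**(H)** $(M_t,\mathcal F_t)_{0\le t\le1}$ is a continuous square-integrable martingale in $R^N$, with $N\le n^c$, $M_0=0$ and matrix quadratic variation $Q_t$. There are a nonrandom $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le n^c$ and a continuous adapted symmetric process $\Phi$ with $|\Phi_t|_*\le1$ such that
$$Z_t=Q_t-t\Sigma+\Phi_t\quad\text{is a martingale.}$$

For $I=[a,b]$ we write $Q_I=Q_b-Q_a$ and $|I|=b-a$.

**Lemma 4.4** *Assume (H). Let an interval $I$, a symmetric matrix $H$ and a number $\lambda\ge1$ be nonrandom, with $\|H\|\le1$ and $|I|\,\|H\Sigma H\|\le\lambda$. Then*
$$\|H(Q_I-|I|\Sigma)H\|\prec\sqrt\lambda.$$

*Proof* *Step 1.* Let $I=[a,b]$ with $|I|\le n^{-c}$, and put $A_t=\operatorname{tr}Q_t$. By (H), $E(A_b-A_T|\mathcal F_T)\le3$ for every stopping time $T$ in $I$. The identity
$$(A_b-A_T)^k=k\int_T^b(A_b-A_t)^{k-1}dA_t$$
and induction give the energy inequality $E((A_b-A_T)^k|\mathcal F_T)\le3^kk!$. Hence $\|Q_I\|\prec1$.

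*Step 2.* Call $I=[a,b]$ *short* if $|I|\,\|H\Sigma H\|\le1$. For such an interval, (H) gives $0\preceq E(HQ_IH|\mathcal F_a)\preceq3$. We claim that
$$\|HQ_IH\|\prec1\quad\text{for short }I. \tag{4.2}$$
Fix $\gamma>0$ and put $J=\lceil n^\gamma\rceil$. We show by induction on $r$ that $\|HQ_IH\|\prec J$ for short $I$ with $|I|\le J^rn^{-c}$. The case $r=0$ is Step 1.

For the induction step, cut $I$ into $J$ equal intervals $I_i$. Fix $\eta>0$, put $R=n^\eta J$, and let
$$F_i=HQ_{I_i}H\,1(\|HQ_{I_i}H\|\le R).$$
Let $E_{i-1}$ denote conditioning at the left end of $I_i$. Then $\|\sum E_{i-1}F_i\|\le3J$ and $\|\sum E_{i-1}F_i^2\|\le3JR\le3R^2$. Lemma 4.2, applied to $F_i-E_{i-1}F_i$, gives $\|\sum F_i\|\prec R$. By the induction hypothesis, $\sum F_i=HQ_IH$ outside an event of probability $O(n^{-\nu})$ for every $\nu$. As $\eta$ is arbitrary, the step follows.

After $\lceil c/\gamma\rceil$ steps all short intervals are covered. As $\gamma$ is arbitrary, (4.2) holds.

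*Step 3.* We may assume $\lambda\le n^c$. Cut $I$ into $\lceil\lambda\rceil$ short intervals $[t_{i-1},t_i]$. Let $T_i$ be the first time in the $i$th interval at which $\|H(Q_t-Q_{t_{i-1}})H\|=n^\eta$, and let $T_i=t_i$ if there is none. The martingale differences $D_i=H(Z_{T_i}-Z_{t_{i-1}})H$ have norm at most $n^\eta+3$. Lemma 4.2 gives $\|\sum D_i\|\prec n^\eta\sqrt\lambda$.

By (4.2), all $T_i$ equal $t_i$ outside an event of probability $O(n^{-\nu})$. In that case $\sum D_i$ differs from $H(Q_I-|I|\Sigma)H$ by at most $2$ in norm. Since $\eta$ is arbitrary, the lemma follows. □

**Lemma 4.5** *Assume (H) and let $\eta>0$. There is $G\sim N(0,\Sigma)$ such that $|\langle u,M_1-G\rangle|\prec n^\eta$ for every nonrandom $u$ with $|u|\le1$.*

*Proof* Put $\epsilon=n^\eta$ and $L=\lceil c\log_2n\rceil+1$. Let $t_k=1-2^{-k}$ for $0\le k<L$, and $t_L=1$. Define
$$I_k=[t_{k-1},t_k],\qquad\Gamma_k=(1-t_k)\Sigma+\epsilon^2,\qquad\Delta_k=Q_{I_k}-|I_k|\Sigma.$$
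For $1\le k\le L$ we have $|I_k|\Sigma\preceq\Gamma_k$ and $\Gamma_{k-1}-Q_{I_k}=\Gamma_k-\Delta_k$.

*Step 1: square roots.* For $r\ge0$ write $\lambda=\epsilon^2+r$ and
$$e_k(r)=\|(\Gamma_k+r)^{-1/2}\Delta_k(\Gamma_k+r)^{-1/2}\|=\sup_{z\ne0}\frac{|z^T\Delta_kz|}{z^T(\Gamma_k+r)z}.$$
This is nonincreasing in $r$. Lemma 4.4 with $H=\lambda^{1/2}(\Gamma_k+r)^{-1/2}$ gives $e_k(r)\prec\lambda^{-1/2}$. With $H$ the identity, it gives $\|\Delta_k\|\prec n^{c/2}$.

Let $\mathcal E_k\in\mathcal F_{t_k}$ be the event that
$$e_k(r)\le\tfrac12\epsilon\min\{\lambda^{-1/2},n^{c/2}\lambda^{-1}\}\quad\text{for all }r\ge0.$$
For $\lambda\le n^c$, use the first bound at $\lambda=2^j\epsilon^2$, $0\le j\le L$, together with monotonicity. For $\lambda>n^c$, use the second bound. This shows $P(\mathcal E_k^c)=O(n^{-\nu})$ for every $\nu$, uniformly in $k$.

On $\mathcal E_k$ we have $e_k(r)\le1/2$. Hence $\Gamma_k-\Delta_k\succeq\Gamma_k/2$ and
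$$\|(\Gamma_k-\Delta_k+r)^{-1}-(\Gamma_k+r)^{-1}\|\le2e_k(r)/\lambda.$$
Let $D_k=\Gamma_k^{1/2}-(\Gamma_k-\Delta_k)^{1/2}$ on $\mathcal E_k$, and $D_k=0$ elsewhere. The formula
$$A^{1/2}-B^{1/2}=\frac1\pi\int_0^\infty r^{1/2}\{(B+r)^{-1}-(A+r)^{-1}\}\,dr$$
yields
$$\|D_k\|\le\frac\epsilon\pi\int_1^\infty\min\{\lambda^{-1},n^{c/2}\lambda^{-3/2}\}\,d\lambda\le C\epsilon\ln n. \tag{4.3}$$

*Step 2: backward construction.* Let $T_k$ be the first $t\in I_k$ at which $\Gamma_{k-1}-(Q_t-Q_{t_{k-1}})$ is singular, and let $T_k=t_k$ if there is none. On $\mathcal E_k$ we have $T_k=t_k$. Write $M^k=M_{T_k}-M_{t_{k-1}}$ and $Q^k=Q_{T_k}-Q_{t_{k-1}}$, so that $Q^k\preceq\Gamma_{k-1}$.

Take a standard normal vector $\zeta_L$ independent of $\mathcal F_1$, and define
$$\Gamma_{k-1}^{1/2}\zeta_{k-1}=M^k+(\Gamma_{k-1}-Q^k)^{1/2}\zeta_k,\qquad k=L,\dots,1. \tag{4.4}$$
We claim that each $\zeta_k$ is standard normal and independent of $\mathcal F_{t_k}$. Suppose this holds for $k$. Given $\mathcal F_{t_k}$, the characteristic function of (4.4) at $z$ is
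$$\exp(-\tfrac12z^T\Gamma_{k-1}z)\,\exp(iz^TM^k+\tfrac12z^TQ^kz).$$
The second factor is the terminal value of a bounded exponential martingale equal to $1$ at time $t_{k-1}$. Its conditional mean given $\mathcal F_{t_{k-1}}$ is therefore $1$. This proves the claim for $k-1$.

Set $G=\Sigma^{1/2}\zeta_0$. On $\bigcap_k\mathcal E_k$, summing (4.4) gives
$$M_1-G=\sum_{k=1}^LD_k\zeta_k-\epsilon\zeta_L+(\Gamma_0^{1/2}-\Sigma^{1/2})\zeta_0.$$
Here $D_k$ is $\mathcal F_{t_k}$-measurable and $\|\Gamma_0^{1/2}-\Sigma^{1/2}\|\le\epsilon$. By (4.3), the inner product of $u$ with each of these $L+2$ terms is conditionally centered normal, with standard deviation at most $C\epsilon\ln n$. A union bound completes the proof. □

For the kernel sums, put $W_i=Y_i/f(X_i)$, $p=h^d$ and
$$Z_i^g(x)=W_i\,g\Big(\frac{x-X_i}h\Big),\qquad S_g(x,h)=\sum_{i=1}^n\{Z_i^g(x)-EZ_i^g(x)\}.$$
Thus $S_K=nh^d(\widehat m_n-E\widehat m_n)$. The next lemma is the variance bound of [1, 5], with the height of the kernel made explicit.

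**Lemma 4.6** *Let Assumptions 2.1 and 2.2 hold. Suppose $|g|\le C\kappa$ with $0<\kappa\le1$, and $\int|g|\le C$. Then, for $j\ge j^*$,*
$$|\operatorname{Cov}(Z_1^g(x),Z_{1+j}^g(x'))|\le C\min\{p^2,(\kappa^{s-1}p)^{2/s}j^{-\beta(1-2/s)}\}. \tag{4.5}$$
*A sum of $k$ consecutive $Z_i^g(x)$ has variance at most $Ck\kappa p$. Both statements also hold with $W_i1(|W_i|\le\tau)$ in place of $W_i$.*

*Proof* By (2.2), Jensen's inequality and $\inf f>0$, we have $E|Z_1^g(x)|^r\le C\kappa^{r-1}p$ for $1\le r\le s$. By (2.3), $E|Z_1^g(x)Z_{1+j}^g(x')|\le Cp^2$. Truncation preserves both bounds. Together with Lemma 4.1 they give (4.5).

Since $\beta(1-2/s)\ge2-2/s>1$, the right side of (4.5) is at most $Cp^2\min\{1,(\kappa/(pj))^{2-2/s}\}$. Its sum over $j$ is at most $C\kappa p$. Each lag below $j^*$ contributes at most $C\kappa p$, by the Cauchy-Schwarz inequality. □

**Lemma 4.7** *Let Assumption 2.1 hold, and let $g$ be bounded with Lipschitz constant at most $C$. On $S_f\times[1/n,1]$, the centered Gaussian process with the covariance of $S_g$ has a continuous version. For this version and for $S_g$, the largest increment between points at distance at most $n^{-5}$ is $O_P(1/n)$.*

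*Proof* For points $z,z'$ of the index set,
$$|S_g(z)-S_g(z')|\le Cn^2|z-z'|\sum_i(|W_i|+E|W_i|).$$
This proves the claim for $S_g$. It also bounds the $L^2$ norm of the increment by $Cn^3|z-z'|$, so Dudley's entropy bound gives the Gaussian claim. □

Hence it suffices to construct couplings on an $n^{-5}$-net, which has polynomially many points. The continuous Gaussian process is then drawn from its conditional law given its values on the net.

*Proof of Theorem 2.1* By projecting on the span of $\mathcal U$, we may work in $R^N$ with $N\le n^c$. We may also take $c\ge2$.

*Step 1: truncation.* Write $S=S'+S''$, where $S'$ and $S''$ are the centered sums of $\xi_i1(|\xi_i|\le\tau)$ and $\xi_i1(|\xi_i|>\tau)$. Use the Cauchy-Schwarz inequality for lags up to $\ell_0$ and Lemma 4.1 for the others. Since $\beta(1-2/s)>1$,
$$E|S''|^2\le Cn\Big(\ell_0\tau^{2-s}+\sum_{j>\ell_0}j^{-\beta(1-2/s)}\Big)\le Cn\ell_0\tau^{2-s}=C\delta^2.$$
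Any centered Gaussian $G'$ with the covariance of $S'$ can be completed to a Gaussian pair $(G',G'')$ with the covariance of $(S',S'')$. Then $E|G''|^2\le C\delta^2$, and $G'+G''$ has the covariance of $S$. So it is enough to couple $S'$.

Write $S'=2\tau V$ with $V=\sum_i\chi_i$, where $E\chi_i=0$ and $|\chi_i|\le1$. We must couple $V$ with error $O_P(n^{C\eta}\ell_0)$. We may do so for a copy of $(\chi_i)$, because the Gaussian vector can afterwards be drawn from its conditional law given $(\chi_i)$.

*Step 2: embedding.* Let $w$ be a Brownian motion on $[0,n]$ with augmented filtration $(\mathcal F_t)$, and write $E_t=E(\cdot|\mathcal F_t)$. Using regular conditional laws, realize $\chi_i$ as a function of $\chi_1,\dots,\chi_{i-1}$ and $w_i-w_{i-1}$. For integer $k$, the law of $(\chi_i)_{i>k}$ given $\mathcal F_k$ is then its law given $\chi_1,\dots,\chi_k$. Hence (4.1) applies to $E_k$.

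Martingales in this filtration are continuous. With $\Sigma_0=\operatorname{Cov}V$, the processes
$$M_t=E_tV,\qquad\Phi_t=\operatorname{Cov}(V|\mathcal F_t)-(1-t/n)\Sigma_0$$
are therefore continuous and vanish at $0$. Since $\operatorname{Cov}(V|\mathcal F_t)=E_t(VV^T)-M_tM_t^T$, the process $\langle M\rangle_t-t\Sigma_0/n+\Phi_t$ is a martingale.

*Step 3: the conditional covariance.* Put $\ell=\lceil n^\eta\ell_0\rceil$. We show that, for some constant $C_1\ge1$,
$$P\Big(\sup_t|\Phi_t|_*<C_1\ell^2\Big)\to1. \tag{4.6}$$
Let $\gamma_j=E\chi_1\chi_{1+j}^T$. With all indices at most $n$, define
$$\Lambda_1=\sum_{i\ge\ell}\sup_{t\le i-\ell}|E_t\chi_i|,\qquad\Lambda_2=\sum_{i\ge\ell}\sum_{j=0}^{\ell}\sup_{t\le i-\ell}|E_t(\chi_i\chi_{i+j}^T)-\gamma_j|_*,$$
$$\Lambda_3=\sum_i\sum_{j>\ell}\sup_{t\le i}E_t|E_i\chi_{i+j}|.$$
Suppose a martingale is bounded by a constant and its terminal value has $L^1$ norm at most $Cj^{-\beta}$, where $j\le n$. Integrating Doob's weak inequality bounds the mean of its maximal norm by $Cj^{-\beta}\ln n$. By (4.1), it follows that
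$$E\Lambda_1\le Cn\ell^{-\beta}\ln n,\qquad E(\Lambda_2+\Lambda_3)\le Cn\ell^{1-\beta}\ln n.$$
Since $n\ell^{-\beta-1}\ln n\to0$, we have $\Lambda_1\le\ell$ and $\Lambda_2+\Lambda_3\le\ell^2$ with probability tending to one.

Let $R_t=\sum_{i>t}\chi_i$. Then
$$\operatorname{Cov}(V|\mathcal F_t)=E_t(R_tR_t^T)-(E_tR_t)(E_tR_t)^T,\qquad|E_tR_t|\le\ell+\Lambda_1.$$
Split the pairs $(i,i+j)$ with $i>t$ and $j\ge0$ into three groups.

- There are $O(\ell^2)$ pairs with $j\le\ell$ and $i<t+\ell$, and each contributes a bounded term.
- The other pairs with $j\le\ell$ are controlled by $\Lambda_2$.
- For $j>\ell$, both $|E_t(\chi_i\chi_{i+j}^T)|_*$ and $|\gamma_j|_*$ are at most $\sqrt2\sup_{u\le i}E_u|E_i\chi_{i+j}|$.

Hence, for all $t$,
$$|E_t(R_tR_t^T)-E(R_tR_t^T)|_*\le C(\ell^2+\Lambda_2+\Lambda_3).$$

Finally, the coefficients of $\gamma_j$ in $E(R_tR_t^T)$ and in $(1-t/n)\Sigma_0$ are $(n-\lfloor t\rfloor-j)_+$ and $(1-t/n)(n-j)$. They differ by at most $j+1$. By (4.1), $|\gamma_j|_*\le Cj^{-\beta}$ for $j\ge1$. Therefore
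$$|E(R_tR_t^T)-(1-t/n)\Sigma_0|_*\le C\sum_{j=1}^nj^{1-\beta}\le C\ell_0^2,$$
because $2-\beta\le2/(\beta+1)$ for $\beta\ge1$. This proves (4.6).

*Step 4: conclusion.* Let $T$ be the first time at which $|\Phi_t|_*=C_1\ell^2$, and let $T=n$ if there is none. Add an independent $N$-dimensional Brownian motion $w'$ to the filtration, and put
$$M_t'=M_{t\wedge T}+(\Sigma_0/n)^{1/2}(w'_t-w'_{t\wedge T}).$$
Then $\langle M'\rangle_t-t\Sigma_0/n+\Phi_{t\wedge T}$ is the martingale of Step 2 stopped at $T$. Since $\operatorname{tr}\Sigma_0\le n^2$, the process $M'_{nt}/(\sqrt{C_1}\,\ell)$, $0\le t\le1$, satisfies (H) with $\Sigma=\Sigma_0/(C_1\ell^2)$.

Lemma 4.5 now gives $G_0\sim N(0,\Sigma_0)$ with $\max_{u\in\mathcal U}|\langle u,M_n'-G_0\rangle|\prec n^\eta\ell$. By (4.6), $M_n'=V$ with probability tending to one. □

*Proof of Theorem 2.2* Normalize $\widehat K$ so that $K(u)=\int e^{i\omega\cdot u}\widehat K(\omega)\,d\omega$, and put
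$$\psi(\omega)=\sup_{1/n\le h\le1}h^d|\widehat K(h\omega)|.$$
Covering $[1/n,1]$ by dyadic intervals and using Assumption 2.5 gives $\int\psi\le C\ln n$.

Regard the complex space $L^2(\psi\,d\omega)$ as a real Hilbert space, and set
$$a_{x,h}(\omega)=e^{i\omega\cdot x}h^d\widehat K(h\omega)/\psi(\omega),\qquad b_y(\omega)=e^{i\omega\cdot y}.$$
Both vectors have norm at most $C\sqrt{\ln n}$, and $\langle a_{x,h},b_y\rangle=K((x-y)/h)$.

Apply Theorem 2.1 to $\xi_i=W_ib_{X_i}/(C\sqrt{\ln n})$ and to the vectors $a_{x,h}/(C\sqrt{\ln n})$ indexed by the net. This couples $S_K$ on the net with error $O_P(n^{1/q+\eta}\ln n)$. Lemma 4.7 gives (2.4). □

*Proof of Theorem 2.3* Put $\sigma=\sqrt{nh^d}$. Since $\theta<\theta_*$, the ratio $\delta/\sigma$ is a negative power of $n$. Under Assumption 2.5, (2.5) therefore follows from (2.4).

Now suppose $\beta\ge d$. Let $\phi_\kappa$ be the density of $N(0,\kappa^2)$ on $R^d$, and put $K^\kappa=K*\phi_\kappa$. Then $|K-K^\kappa|\le C\kappa$ and $\int|K-K^\kappa|\le2$, so $\|K-K^\kappa\|_{L^2}\le C\kappa^{1/2}$. Also $\|\phi_\kappa\|_{L^2}=C\kappa^{-d/2}$. We shall use the identity
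$$(g_1*g_2)(x-y)=\langle g_1(x-\cdot),g_2(\cdot-y)\rangle_{L^2}. \tag{4.7}$$
Set
$$\kappa_0=(\delta/\sigma)^{2/(d+1)},\qquad\rho=\delta\kappa_0^{-d/2}=\sigma\kappa_0^{1/2},\qquad g_0=K-K^{\kappa_0}.$$

By (4.7) and Theorem 2.1, $S_{K^{\kappa_0}}$ can be coupled on the net with error $O_P(n^\eta\rho)$. Complete its Gaussian partner to a Gaussian pair with the covariance of $(S_{K^{\kappa_0}},S_{g_0})$. By Lemma 4.6, the maximum of the second component is $O_P(\rho\sqrt{\ln n})$. Since $\rho/\sigma$ is a negative power of $n$, (2.5) will follow from
$$\max_{\rm net}|S_{g_0}|=O_P(n^{2\eta}\rho). \tag{4.8}$$

Replace $W_i$ by $W_i1(|W_i|\le\tau)$. As $g_0$ is bounded, this changes $S_{g_0}$ uniformly by $O_P(n\tau^{1-s})=O_P(\delta)$. Next write $g_0$ as the sum of the $O(\ln n)$ functions
$$g=K^{\kappa/2}-K^\kappa=(K-K^{\sqrt3\kappa/2})*\phi_{\kappa/2},\qquad\kappa=2^{-j}\kappa_0\ge1/n,\quad j\ge0,$$
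and a remainder bounded by $C/n$. The remainder contributes $O_P(1)$.

Fix one such $g$. Cut the sample into blocks of length $\ell=\lceil\ell_0/\kappa\rceil$, the last possibly shorter. Let $V_b(x)$ be the centered truncated sum over block $b$. Then $|V_b(x)|\le C\ell\tau\kappa\le C\delta$, and Lemma 4.6 gives $\sum_bEV_b(x)^2\le C\rho^2$. By (4.7),
$$V_b(x)=\langle a_x,\Xi_b\rangle,\qquad V_b(x)^2=\langle a_x\otimes a_x,\Xi_b\otimes\Xi_b\rangle,$$
where $|a_x|\le1$ and $\Xi_b$ is a function of block $b$ with $|\Xi_b|\le C\delta\kappa^{-(d+1)/2}$.

Let $E_b'$ denote conditioning on blocks $1,\dots,b-2$, with $E_b'=E$ for $b\le2$. At most $n/\ell$ blocks have $b\ge3$, and $(n/\ell)\alpha(\ell)\le A\kappa^{\beta+1}\le A\kappa^{d+1}$. Applying (4.1) to $\Xi_b$ and $\Xi_b\otimes\Xi_b$ gives
$$E\sum_b\sup_x|E_b'V_b(x)|\le C\delta,\qquad E\sum_b\sup_x|E_b'V_b(x)^2-EV_b(x)^2|\le C\delta^2.$$
Outside a single event of probability $Cn^{-\eta}$, these two sums are at most $n^\eta\delta$ and $n^\eta\delta^2$.

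Apply Lemma 4.2 with $N=1$ and $t=n^\eta\rho$ to $V_b(x)-E_b'V_b(x)$, separately for even and odd $b$. A union bound over the net gives $\max|\sum_bV_b(x)|\le Cn^\eta\rho$ with probability $1-O(n^{-\eta})$. Summing over $\kappa$ proves (4.8), and hence (2.5).

It remains to prove (1.3). Lemmas 4.6 and 4.7 and the Gaussian tail bound give $\sup|G_n|=O_P(a_n)$. Moreover,
$$E\widehat m_n(x)=\int K(u)\,m(x-hu)\,1(x-hu\in S_f)\,du,$$
and $m$ is bounded by Assumption 2.2. Choose $r_0>0$ so that the closed $r_0$-neighborhood of $S_f'$ lies in the interior of $S_f$. The region $|u|>r_0/h$ has $K$-mass $O(h^2)$. On its complement, Taylor's formula and the symmetry of $K$ give a bias of $O(h^2)$, uniformly on $S_f'$. □

*Proof of Corollary 2.1* We have $p^{-1}E\{Z_1^K(x)Z_1^K(x')\}=E\{\mathbb B_n(x)\mathbb B_n(x')\}$. Put $b=\beta(1-2/s)>2-2/s$. By (4.5), the covariances of $\sqrt{nh^d}\,G_n$ and $\mathbb B_n$ differ by at most
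$$Cp+Cp^{-1}\sum_{j\ge1}\min\{p^2,p^{2/s}j^{-b}\}\le Cp^{1-(2-2/s)/b},$$
which is a negative power of $n$.

The function $v$ is bounded above and away from zero, so the same is true of the variances of $\mathbb B_n$ on $S_f'$ for large $n$. The argument of Lemma 4.7 also applies to $\mathbb B_n$.

Apply Lemma 4.3 to the values on a net of $S_f'$ together with their negatives. Its first inequality compares the two Gaussian maxima. Its second absorbs the discretization errors and the error in (2.5). If $\theta>d/(d+4)$, it also absorbs the bias, because $\sqrt{nh^d}\,h^2$ is then a negative power of $n$. □

*Proof of Theorem 2.4* *Construction.* Let $k_0$ be large. For $k\ge k_0$, let $R_k$ be the cube of side $k^{-3}$ centered at $(\frac12+\frac1k,\frac12,\dots,\frac12)$, with volume $|R_k|$. Its distance from the other cubes is at least $k^{-2}/2$. Put
$$\pi_k=2^{-k(\beta+1)},\qquad n_k=\lceil1/\pi_k\rceil,\qquad h_k=n_k^{-\theta/d}.$$
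Divide $R_k$ into congruent cubic cells of side $\varrho_k\in[h_k/(2k),h_k/k]$, and let
$$y_k=|R_k|\min\{2^{k\beta/s},(2^{k\beta}\varrho_k^d)^{1/2}\}.$$
Then $2^ky_k=n_k^{r_\theta+o(1)}$.

At each integer time $t$, independently, start a *run*. It has type $k\ge k_0$ with probability $\pi_k$, and type $0$ otherwise. A run of type $k$ covers the times $t,\dots,t+2^k-1$. It carries a fair sign and an independent, uniformly chosen cell of $R_k$. For type $0$, the cell is $[0,1]^d$ and $y_0=0$.

Almost surely, each time $i$ is covered by finitely many runs. Let $i$ be governed by the one of highest type, taking the earliest in case of ties. Draw $X_i$ uniformly from the cell of that run, using fresh randomness, and let $Y_i=\pm y_k$ according to its sign and type. The resulting sequence is strictly stationary, and $m\equiv0$.

*The assumptions.* A given time is governed by type $k\ge k_0$ with probability at most $2^k\pi_k=2^{-k\beta}$. Hence $1/2\le f\le C$ on $[0,1]^d$.

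The data at times $\ge j$ agree with those built only from runs started after time $0$, unless an earlier run covers $j$. That event has probability at most $\sum_{2^k>j}2^{-k\beta}$, so $\alpha(j)\le Cj^{-\beta}$.

The left side of (2.2) vanishes outside the cubes. On $R_k$ it is at most $2^{-k\beta}y_k^s/|R_k|\le1$. This also gives the moment condition in (2.1).

For (2.3), take $x\in R_k$ and $x'\in R_l$. If the two times are governed by the same run, then $k=l$ and the contribution is at most $2^{-k\beta}y_k^2/(|R_k|\varrho_k^d)\le1$. Different runs contribute at most
$$\frac{(2^{-k\beta}2^{-l\beta})^{1/2}\,y_ky_l}{|R_k||R_l|}\le1.$$
So (2.3) holds for all $j\ge1$.

*The lower bound.* Take $n=n_k$ with $k$ large. Put $F=nh^d\widehat m_n$ and
$$\|g\|_{(k)}=\sup\{|g(x)|:\operatorname{dist}(x,R_k)\le k^{-3}\}.$$
Because $K$ has compact support, only observations of type $k$ contribute to $\|F\|_{(k)}$.

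Let $p_t$ be the probability that the run started at $t$ has type at least $k$ and meets $[1,n]$. Then $p_t\le1/2$ and $\sum_tp_t\le\sum_{l\ge k}(n+2^l)\pi_l\le C$. Consequently each of the following events has probability at least some $c_0>0$ that does not depend on $k$.

- There is no such run. This has probability $\prod_t(1-p_t)$, and then $\|F\|_{(k)}=0$.
- There is exactly one such run, it has type $k$, and it lies inside $[1,n]$. This has probability at least $(n-2^k)\pi_k\prod_t(1-p_t)$.

On the second event, $2^k$ observations with the same response lie in one cell of diameter $o(h)$. Choose $u_0$ with $K(u_0)>0$, and evaluate $F$ at the center of that cell plus $hu_0$. This gives $\|F\|_{(k)}\ge b_k$, where $b_k=c2^ky_k$.

Suppose the conclusion of the theorem is false, and put $G=nh^dG_n$. Then $\|F-G\|_{(k)}=o_P(b_k)$. For every $\epsilon\in(0,1/4)$ and all large $k$,
$$P(\|G\|_{(k)}\le\epsilon b_k)\ge c_0/2,\qquad P(\|G\|_{(k)}\ge b_k/2)\ge c_0/2.$$
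Together these imply $\operatorname{Var}\|G\|_{(k)}\ge cb_k^2$, with $c$ independent of $\epsilon$.

The first inequality alone implies $\operatorname{Var}G(x)\le C\epsilon^2b_k^2$ at every point entering the supremum. The Gaussian Poincaré inequality then gives $\operatorname{Var}\|G\|_{(k)}\le C\epsilon^2b_k^2$. For small $\epsilon$ this is a contradiction. □
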